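\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Exp}{E}

\title{The Exact Risk of Best Subset Selection:\\
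ERM Learns Features Optimally Even When It Can Fit Random Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the risk of empirical risk minimization (ERM) over the union of the linear classes spanned by $s$ out of $d$ correlated Gaussian features, for every linear target and with no upper bound on $d$. The sample size $n$ need only exceed $s$ by a slowly growing factor, so the class may be large enough to fit random labels. Although ERM has no penalty, we prove that it acts as a model selection rule. It finds an essentially best set of $k$ features, where $k$ minimizes $\log r_k+2k\log(d/s)/(n-s)$ and $r_k$ is the smallest risk attainable with $k$ features. It spends the other $s-k$ features on fitting the residual. This multiplies its risk by a factor that we compute exactly and that never exceeds two. For isotropic features and Gaussian noise we prove a matching lower bound for each sparse target: no procedure learns better features from appreciably fewer samples, even if it is told the target up to a permutation of the coordinates.
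\end{abstract}

\section{Introduction}

A model that learns its features has to search through many candidates, and some of them will fit the sample by accident. Once there are enough candidates, the model can fit even random labels. Yet models of this size often predict well \cite{ZBH21}. Can the minimization of the training error, with no other help, be responsible for this?

El Hanchi, Maddison and Erdogdu \cite{EME24} proposed to study feature learning through ERM over a union of linear classes, one for each feature map. They showed that, under suitable conditions, the size of the collection eventually stops affecting the excess risk. Their guarantees start once all the sample covariance matrices in the collection are well behaved. For their main application, best subset selection with $s$ out of $d$ Gaussian features, they require $n\gtrsim s^2\log(d/s)$. They left open what the right requirement is, whether ERM is an optimal procedure, and whether their point of view can be formally connected to classes that fit random labels.

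We address all three questions for best subset selection by computing its risk. Let $r_k$ be the smallest risk attainable with $k$ features, and let $\lambda=2\log(d/s)/(n-s)$. Up to a vanishing relative error,
\[
\text{risk}=r_k\bigl(2-e^{-\lambda(s-k)}\bigr),\qquad
\text{training error}=r_k\,e^{-\lambda(s-k)},
\]
where $k\le s$ nearly minimizes $r_ke^{\lambda k}$. The sample size needed for this formula does not depend on $d$. When $\lambda s$ is large the class fits random labels, but ERM still pays only for the $k$ features that are worth learning. All of the remaining capacity costs a factor of two. For isotropic features and sparse targets, we also show that $r_k$ is the information-theoretic limit, target by target.

\textbf{Formal setup.} Let $X\sim\cN(0,\Sigma)$ be a vector of $d$ features, where $\Sigma$ has condition number $\kappa<\infty$, and let
\[
Y=\inp{\beta}{X}+\sigma\xi .
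\]
Here $\beta\in\R^d$ is arbitrary, $\sigma>0$, and $\xi$ is independent of $X$ with mean zero and variance one. The risk of $w\in\R^d$ is $R(w)=\Exp(Y-\inp{w}{X})^2$, its excess risk is $\cE(w)=R(w)-\sigma^2$, and $R_n(w)$ is its mean squared error on $n$ i.i.d.\ samples. For $S\subseteq[d]$, let $w_*(S)$ and $\hat w(S)$ minimize $R$ and $R_n$ among vectors supported on $S$. We write $R(S)$ and $R_n(S)$ for the two minimal values, and $\cE(S)=R(S)-\sigma^2$. The feature maps are the coordinate projections indexed by $\cT=\{S\subseteq[d]:|S|=s\}$, and ERM returns
\[
\hat S\in\operatorname*{argmin}_{S\in\cT}R_n(S),\qquad \hat w=\hat w(\hat S).
\]
Thus $R(\hat S)$ measures the quality of the learned features, and $R(\hat w)$ that of the learned predictor.

\textbf{Related work.} For $s$-sparse targets and $n\gtrsim s\log(d/s)$, the minimax excess risk is of order $\sigma^2s\log(d/s)/n$ \cite{RWY11}. For isotropic Gaussian features its leading constant is $2$ when $s/d$ and $s\log(d/s)/n$ vanish \cite{SC16,GGWM24}. Verzelen \cite{Ver12} showed that for smaller samples it grows exponentially in $s\log(d/s)/n$. These worst-case results do not describe ERM on a given target, and they become very weak when $s$ is chosen much too large.

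Sharp results for individual targets are known in special cases. For binary coefficients and isotropic features, estimators that know the coefficient values exhibit an all-or-nothing transition \cite{GZ22,RXZ19}. Scarlett and Cevher \cite{SC17} give thresholds for support recovery. Luneau, Barbier and Macris \cite{LBM20} find that the Bayes error is a staircase for discrete priors in a range of sparsity levels; see \cite{NB26} for related predictions for neural networks. Our formula concerns ordinary ERM, and allows arbitrary coefficients, correlated features and a misspecified $s$. When $\beta=0$, its training error is a maximal spurious correlation \cite{FSZ18}, and is closely related to the distortion of a sparse regression code, which is known at fixed rates \cite{VT17}.

A risk of twice the optimum is familiar from the nearest neighbor rule \cite{CH67} and from denoising by compression \cite{Don02}. It is an instance of tempered overfitting \cite{MSA22}. Tempered overfitting has been proved for shortest programs \cite{MS23} and for smallest or randomly drawn interpolating networks \cite{HHV24,MW26}. Those results rely on a rule that chooses among the interpolators, and no such rule is used here. Penalties resembling $\lambda k$ are imposed explicitly in \cite{FG94,CC08,Ver12}. We show that ERM generates this penalty by itself.

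\textbf{Challenges.} When $n\ll s\log(d/s)$, some of the sample covariance matrices are nearly singular, and least squares on those supports can be very inaccurate. We must show that ERM avoids them. This requires locating the minimal training error within a factor $1+o(1)$, although it can be arbitrarily small, so additive concentration inequalities do not suffice. We bound it from below by counting supports through their useful parts, in the manner of the container method \cite{KW82}. We bound it from above by combining matrix paving \cite{MSS15} with the spread lemma from the theory of random set systems \cite{ALWZ21,FKNP21}.

\textbf{Organization.} Section~\ref{sec:background} recalls how least squares behaves on one support. Section~\ref{sec:main} gives the risk formula and the lower bound. Section~\ref{sec:case} applies them to sparse targets and random labels, and Section~\ref{sec:conclusion} discusses their scope. The proofs are in the appendices.

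\section{Background}
\label{sec:background}

We begin with a single feature map. Write $\bX\in\R^{n\times d}$ and $\bY\in\R^n$ for the sample, and $\bX_S$ for the columns in $S$. The following facts are classical \cite{Mui82}, and Appendix~\ref{app:fixed} recalls their proof.

\begin{lemma}
\label{lem:fixed}
Let $s<n$, $\nu=(n-s)/2$ and $S\in\cT$. Conditionally on any nonzero value of the residual $\be_S=\bY-\bX w_*(S)$,
\[
R_n(S)=U_S\,\frac{\norm{\be_S}^2}{n},\qquad
R(\hat w(S))=R(S)+(1-U_S)\,\frac{\norm{\be_S}^2}{Q_S},
\]
where $Q_S\sim\chi^2_{n-s+1}$, and $U_S\sim\mathrm{Beta}(\nu,s/2)$ is independent of $(Q_S,\bX_S^T\bX_S)$. For all $u>0$,
\begin{equation}
\label{eq:beta}
\Prob(U_S\le u)\le u^{\nu}\,e^s\bigl(1+n(1-u)_+/s\bigr)^s .
\end{equation}
\end{lemma}

For a fixed support, $1-U_S$ is of order $s/n$, which gives the usual estimation error $R(S)s/n$. The analysis of \cite{EME24} identifies when ERM over a whole collection behaves in this way.

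For smaller samples, Lemma~\ref{lem:fixed} suggests a different picture. There are about $(d/s)^j$ ways to choose $j$ of the $s$ features. By \eqref{eq:beta}, searching through them should bring $U_S$ down to $(d/s)^{-j/\nu}$. Since $Q_S$ is independent of $U_S$, one may hope that the search leaves $Q_S$ close to $n$. The estimation error would then be at most $R(S)$, however long the search. The supports overlap, the features are correlated and $\be_S$ varies with $S$, so this is only a heuristic. Our first theorem shows that its prediction is correct.

\section{Main Results}
\label{sec:main}

For $0\le k\le s$, define
\[
r_k=\min_{|S|=k}R(S),\qquad
\lambda=\frac{2\log(d/s)}{n-s},\qquad
\Phi(k)=\log r_k+\lambda k,\qquad
\Phi_*=\min_{0\le k\le s}\Phi(k).
\]
Let $\hat\sigma^2=R_n(\beta)$ be the realized noise level. We measure errors on the scale
\[
\theta=\min\bigl\{1,\ \lambda s+\log(r_s/\sigma^2)\bigr\}.
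\]
One may replace $\theta$ by $1$ on a first reading. Its purpose is to keep the results informative when the excess risk is much smaller than $\sigma^2$. We write $a=e^{\pm x}b$ for $|\log(a/b)|\le x$. Our only condition on the dimensions is
\begin{equation}
\label{eq:cond}
\Omega:=\min\Bigl\{\frac ns,\ \log\frac ds\Bigr\}\ \ge\ K\log\bigl(\kappa\log(3s)\bigr)
\end{equation}
for a large constant $K$. Increasing $d$, with the other quantities fixed, preserves this condition.

\subsection{The risk of ERM}

\begin{theorem}
\label{thm:main}
For every $\eps\in(0,1)$ there is a constant $K$, depending only on $\eps$ and the law of $\xi$, for which \eqref{eq:cond} implies the following. With probability at least $1-\eps$, there is $\hat k\in\{0,\dots,s\}$ such that $\Phi(\hat k)\le\Phi_*+\eps\theta$ and
\begin{align*}
R(\hat S)&=e^{\pm\eps\theta}\,r_{\hat k},\\
R(\hat w)&=e^{\pm\eps\theta}\,r_{\hat k}\bigl(2-e^{-\lambda(s-\hat k)}\bigr),\\
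R_n(\hat w)&=e^{\pm\eps\theta}\,r_{\hat k}\,e^{-\lambda(s-\hat k)}\,\hat\sigma^2/\sigma^2 .
\end{align*}
\end{theorem}

The proof is in Appendices~\ref{app:lemmas} and \ref{app:main}. It shows that $\hat S$ contains an essentially best set of $\hat k$ features, and that its other features have almost no predictive value.

The mechanism is an opportunity cost. A feature chosen only to fit the residual multiplies the training error by $e^{-\lambda}$. Because the coefficients can be rescaled, this factor is the same whatever the size of the residual. ERM therefore uses informative features exactly when they offer a better rate. This incentive persists when the training error is already tiny.

An immediate consequence is that, on the event of the theorem,
\begin{equation}
\label{eq:oracle}
R(\hat w)\le 2e^{2\eps}\min_{0\le k\le s}\ r_k\,(d/s)^{2k/(n-s)} .
\end{equation}
Inequalities of this kind are usually obtained by penalizing the model size. Here there is no penalty, and the complexity $\log|\cT|\approx s\log(d/s)$ appears neither in the bound nor as a requirement on $n$.

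\begin{remark}
Theorem~4 of \cite{EME24} bounds the excess risk through the sizes of the sublevel sets $\cT(r)=\{S\in\cT:R(S)\le r\}$. Theorem~\ref{thm:main} identifies their exact role in our setting. We have $|\cT(r_k)|\ge(d/s)^{s-k}$, and Lemma~\ref{lem:core} gives an approximate converse. Minimizing $\Phi$ thus amounts to minimizing $\log r-\frac{2}{n-s}\log|\cT(r)|$. The level that ERM selects depends on the \emph{ratios} between the sizes of the sublevel sets. All of them may be enormous.
\end{remark}

\subsection{Optimality for every target}

A lower bound for a fixed target has to exclude procedures that simply guess it. We do so by shuffling the features with a uniformly random permutation, which is hidden from the procedure. The procedure may know everything else, including $\sigma$ and the list of coefficients. Shuffling has no effect on ERM, or on any procedure that treats the features symmetrically.

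\begin{theorem}
\label{thm:lower}
Let $\Sigma=\Id$, let $\xi$ be Gaussian, and let $\beta$ have at most $s$ nonzero entries. For every $\eps\in(0,1)$ there is $K=K(\eps)$ for which \eqref{eq:cond} implies the following. Let $k_+$ be the largest $k\le s$ with $\Phi(k)\le\Phi_*+\eps\theta$. The output $\tilde w\in\R^d$ of any procedure run on $n-s$ samples with shuffled features satisfies, with probability at least $1-\eps$,
\[
\cE(\tilde w)\ge(1-\eps)(r_{k_+}-\sigma^2).
\]
\end{theorem}

The two theorems involve the same function $\Phi$. They can differ only when $\Phi$ has several near-minimizers, and a small change in the sample size resolves this. Theorem~\ref{thm:lower} and the next corollary are proved in Appendix~\ref{app:lower}.

\begin{corollary}
\label{cor:opt}
In the setting of Theorem~\ref{thm:lower}, for every $\eps\in(0,1/2)$ there is $K=K(\eps)$ for which \eqref{eq:cond} implies the following. Let ERM use $n$ samples, and let any other procedure use at most $(1-\eps)n$ samples with shuffled features. With probability at least $1-\eps$,
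\[
R(\hat S)\le e^{\eps\theta}R(\tilde w),\qquad
R(\hat w)\le e^{\eps\theta}\bigl(2-e^{-\lambda s}\bigr)R(\tilde w).
\]
\end{corollary}

The features selected by ERM are therefore optimal with constant one, in both risk and sample size. This holds for every sparse target and every noise level, and for every $s$ satisfying \eqref{eq:cond} that is at least the true sparsity. The factor of two comes entirely from the coefficients. By Lemma~\ref{lem:fixed}, it can be removed by refitting them on a small held-out fraction of the data.

\section{Case study: Sparse targets and random labels}
\label{sec:case}

We now evaluate the formula in three situations. Call a sequence of problems \emph{admissible} if the law of $\xi$ is fixed and $\Omega/\log(\kappa\log(3s))\to\infty$. Limits are in probability along such a sequence, and the calculations are in Appendix~\ref{app:case}. We first let the class be much larger than the target requires.

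\begin{corollary}
\label{cor:over}
Suppose that $\beta$ has at most $k\le s$ nonzero entries and that $k\log(d/s)=o(n)$. Then
\[
\frac{R(\hat S)}{\sigma^2}\to1,\qquad
\frac{R(\hat w)}{\sigma^2}=2-e^{-\lambda s}+o(1),\qquad
\frac{R_n(\hat w)}{\sigma^2}=(1+o(1))\,e^{-\lambda s}.
\]
\end{corollary}

As $s$ increases, the risk rises from $\sigma^2$ to $2\sigma^2$ and then stays there throughout the range allowed by \eqref{eq:cond}. In particular, the factor in Corollary~\ref{cor:opt} cannot be improved.

Taking $\beta=0$, $\sigma=1$ and $\xi$ a random sign shows that the same class fits random labels with training error $(1+o(1))e^{-\lambda s}$. For instance, let $\log d=\sqrt n$, $s=n^{0.9}$ and $\kappa\le n^{100}$. ERM fits random signs with error $\exp(-(2+o(1))n^{0.4})$, so it reproduces every one of them. Given labels from any target with $n^{0.4}$ nonzero coefficients, it learns asymptotically optimal features and has risk $(2+o(1))\sigma^2$, however small $\sigma$ is. This is the phenomenon of \cite{ZBH21}, occurring within the model of \cite{EME24}.

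Next we consider the hardest target in the class.

\begin{corollary}
\label{cor:worst}
If $\beta$ has at most $s$ nonzero entries, then
\[
\cE(\hat w)\le(2+o(1))\,\sigma^2\bigl((d/s)^{2s/(n-s)}-1\bigr).
\]
For $\Sigma=\Id$, equality holds for a suitable target with $s$ equal coefficients.
\end{corollary}

This determines the sample size requirement discussed in \cite[Example~1]{EME24} for Gaussian features satisfying \eqref{eq:cond}. A bound of order $\sigma^2s\log(d/s)/n$ holds for all $s$-sparse targets when $n\gtrsim s\log(d/s)$, and for $\Sigma=\Id$ it fails otherwise. When $\lambda s\to0$, the sharp constant in this bound is $4$, which is twice the minimax constant of \cite{SC16,GGWM24}. For a target with $k$ nonzero coefficients, \eqref{eq:oracle} shows that $n\gtrsim k\log(d/s)$ already gives a risk of order $\sigma^2$.

\begin{example}[All or nothing]
\label{ex:aon}
Let $\Sigma=\Id$, let $\beta$ have $k\le s$ nonzero entries of equal magnitude, and set
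\[
n_*=\frac{2k\log(d/s)}{\log(1+\norm{\beta}^2/\sigma^2)} .
\]
Fix $\gamma>0$. If $n\ge(1+\gamma)n_*$, then $R(\hat S)/\sigma^2\to1$. If $n\le(1-\gamma)n_*$, then $R(\hat S)/\Exp Y^2\to1$. This is the transition of \cite{GZ22,RXZ19}, now attained by a procedure that knows neither $k$ nor the coefficient values.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

For best subset selection with Gaussian features, the size of the class can have a bounded effect on the risk long before uniform convergence holds. Spare capacity is spent on noise at a fixed rate, and this rate acts as a complexity penalty. For isotropic features, Gaussian noise and sparse targets, it is exactly the penalty that the information in the sample dictates.

Our results have several limitations. They rely on Gaussian features and independent noise, and they say nothing about computing the minimizer. The error term $\eps\theta$ is too coarse to resolve the final oracle rate $\sigma^2s/n$, which is the subject of \cite{EME24}. The $\log\log s$ term in \eqref{eq:cond} comes from the proof of Lemma~\ref{lem:fit}, and we do not know whether it is needed. Finally, the large part of our class is discrete, and the number of real coefficients stays below $n$. Some such restriction is necessary, because least squares on a single support is already unstable when $s$ is close to $n$.

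\appendix

\section{Proof of Lemma \ref{lem:fixed}}
\label{app:fixed}

The matrix $Z=\bX_S\Sigma_{SS}^{-1/2}$ is standard Gaussian. It is independent of the pair formed by $\be_S$ and the noise vector. Write $Z=OW^{1/2}$, where $W=Z^TZ$ and $O$ is an independent, uniformly distributed orthonormal frame. Let $z=O^T\be_S$. Then
\[
nR_n(S)=\norm{\be_S}^2-\norm{z}^2,\qquad R(\hat w(S))-R(S)=z^TW^{-1}z.
\]
By rotation invariance, $U_S=1-\norm z^2/\norm{\be_S}^2$ has the stated law and is independent of $(z/\norm z,W)$. The variable $Q_S=\norm z^2/(z^TW^{-1}z)$ is a function of this pair, and it is $\chi^2_{n-s+1}$ by \cite[Theorem 3.2.12]{Mui82}.

The bound \eqref{eq:beta} is trivial for $u\ge1$. For $u<1$, replacing $s/2$ by $b=\lceil s/2\rceil$ makes $U_S$ stochastically smaller. Hence
\[
\Prob(U_S\le u)\le u^\nu\sum_{i<b}\frac{\nu(\nu+1)\cdots(\nu+i-1)}{i!}(1-u)^i
\le u^\nu\sum_{i\le s}\frac{(n(1-u))^i}{i!}.
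\]
To conclude, use $y^i\le s^i(1+y/s)^s$ for $y\ge0$ and $i\le s$. \qed

\section{Main Lemmas}
\label{app:lemmas}

\textbf{Conventions.} It suffices to prove the theorems along an arbitrary admissible sequence, since counterexamples with $K\to\infty$ would form such a sequence. ``With high probability'' means with probability tending to one. A statement that holds with high probability for each fixed $\gamma>0$ also does so for some $\gamma\to0$. All $o(\cdot)$ and $O(\cdot)$ terms are uniform over the subsets under consideration, and $K_0,K_1,\dots$ are absolute constants. We rescale so that $\Id\preceq\Sigma\preceq\kappa\,\Id$, and set
\[
\nu=(n-s)/2,\qquad \theta_0=\min\{1,\lambda s\}\le\theta,\qquad \eta=\Omega^{-1/4}.
\]
Then $e^{\nu\lambda}=d/s$, and eventually
\begin{equation}
\label{eq:scales}
\Omega s\le n\theta_0\le3\Omega s,\qquad \log\bigl(\kappa\,\Omega\log(3s)\bigr)=o(\Omega).
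\end{equation}

The first lemma says that the useful part of every support belongs to a list whose length does not depend on $d$.

\begin{lemma}
\label{lem:core}
There is a deterministic family $\cC$ with $|\cC|\le(K_0\kappa/\eta)^{3s}=e^{o(\Omega s)}$ such that every $S\in\cT$ has a subset $C(S)\in\cC$ with $\cE(C(S))\le(1+\eta)\cE(S)$.
\end{lemma}

\begin{proof}
Break all ties by index. Let $H_0$ index the $s$ largest entries of $|\beta|$, and start from $C=S\cap H_0$. Since $|S\setminus H_0|=|H_0\setminus S|$, we have $\norm{\beta_{S\setminus H_0}}\le\norm{\beta_{S^c}}$. Therefore
\[
\cE(C)\le\kappa\norm{\beta_{C^c}}^2\le2\kappa\norm{\beta_{S^c}}^2\le2\kappa\,\cE(S).
\]
Let $M=\lceil4\kappa/\eta\rceil$. While $\cE(C)>(1+\eta)\cE(S)$, perform the following round. Put $c=\Sigma(\beta-w_*(C))$, let $H$ index the $Ms$ largest entries of $|c|$, and replace $C$ by $C'=C\cup(S\cap H)$.

For every $B\supseteq C$,
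\[
\cE(C)-\cE(B)=c_B^T\Sigma_{BB}^{-1}c_B\in\bigl[\norm{c_B}^2/\kappa,\ \norm{c_B}^2\bigr].
\]
Taking $B=S$ gives $\norm{c_S}^2\ge\eta\,\cE(C)/2$. On the other hand,
\[
\norm{c_{S\setminus H}}^2\le\norm c^2/M\le\kappa\,\cE(C)/M\le\eta\,\cE(C)/4.
\]
Taking $B=C'$ now gives $\cE(C')\le(1-1/M)\cE(C)$. The process therefore stops within $T=\lceil M\log(2\kappa)\rceil$ rounds.

In each round, $H$ depends only on the current $C$. The final set is thus determined by listing, for each of its at most $s$ elements, the round in which it was added and its rank in that round's $H$. There are at most $\sum_{i\le s}\binom{(T+1)Ms}{i}\le(e(T+1)M)^s$ such lists.
\end{proof}

We use two published results.

\emph{Paving} \cite[Theorem 6.1]{MSS15}. For $\alpha\in(0,1)$, the indices of a symmetric matrix $B$ with zero diagonal can be partitioned into $O(\alpha^{-4})$ sets whose principal submatrices have norm at most $\alpha\norm B$.

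\emph{Spread lemma} \cite{FKNP21}, building on \cite{ALWZ21}. Let $A$ be a random $j$-subset of a finite set, with $\Prob(T\subseteq A)\le\alpha^{|T|}$ for all $T$. Keep each element of the ground set independently with probability $p\ge K_1\alpha\log(2j)$. Then, with probability at least $1/2$, the kept set contains a possible value of $A$. By taking the union of $t$ independent copies, the probability is at least $1-2^{-t}$ if $p\ge tK_1\alpha\log(2j)$.

We need the following version for independent random variables. Its last step is a coupling argument of McDiarmid \cite{McD81}.

\begin{lemma}
\label{lem:spread}
Let $(z_i)_{i\in\cD}$ be finitely many independent random variables, and let $q>0$. For each $j$-subset $J\subseteq\cD$, let $L_J\ge0$ be a bounded function of $z_J$. Suppose that $\sum_J\Exp L_J\ge1/2$ and that, almost surely,
\[
\sum_{J\supseteq I}\Exp[L_J\mid z_I]\le q^{|I|}\qquad\text{for all nonempty }I\subseteq\cD .
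\]
Then $\Prob(L_J>0\text{ for some }J)\ge1-2^{-t}$, where $t=\lfloor1/(6K_1q\log(2j))\rfloor$.
\end{lemma}

\begin{proof}
Draw $M$ independent copies $z_i^1,\dots,z_i^M$ of each $z_i$. On the ground set $\cD\times[M]$, give the set $\{(i,a_i):i\in J\}$ the weight $M^{-j}L_J((z_i^{a_i})_{i\in J})$. As $M\to\infty$ with everything else fixed, the following holds with probability tending to one: the total weight is at least $1/3$, and the sets containing any given nonempty $T$ have total weight at most $2(q/M)^{|T|}$. This follows from the bounded differences inequality, applied conditionally on the variables indexed by $T$, and a union bound over the polynomially many $T$ with $|T|\le j$.

The normalized weights then satisfy the hypothesis of the spread lemma with $\alpha=6q/M$. So keeping each element with probability $1/M$ captures a set of positive weight with probability at least $1-2^{-t}$.

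Now change this experiment for one $i$ at a time, keeping exactly one uniform element of $\{i\}\times[M]$. Sets of positive weight use at most one such element. Given the other choices, either success is already certain, or it occurs exactly when we keep an element of some set $B\subseteq\{i\}\times[M]$. This has probability at most $|B|/M$ before the change, and exactly $|B|/M$ after it. Hence the probability of success does not decrease. After all the changes, the kept variables have the law of $(z_i)_{i\in\cD}$. Let $M\to\infty$.
\end{proof}

The last lemma shows that each spare feature does reduce the training error by the factor $e^{-\lambda}$, with a total error that remains small for every $d$.

\begin{lemma}
\label{lem:fit}
Let $C$ be a deterministic set of size $k\le s$. With high probability, there is $S\in\cT$ containing $C$ such that
\[
R_n(S)\le R_n(C)\exp\bigl(-\lambda(s-k)+o(\theta_0)\bigr).
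\]
\end{lemma}

\begin{proof}
Fix $\gamma>0$, and put $j=s-k$ and $u=\exp(-\lambda j+\gamma\theta_0)$. It suffices to find $S$ with $R_n(S)\le ue^{o(\theta_0)}R_n(C)$. We may assume that $u<1$ and $R_n(C)>0$. Then $j\ge1$ and $1-u\le\theta_0$.

\emph{Step 1: a nearly independent set of features.} Let $\tau=1/(\Omega\log(3s))$. Let $\bar X_i$ be the $i$th feature scaled to unit variance, and let $\Pi$ be the orthogonal projection in $L^2$ onto the span of $X_C$ and $\inp\beta X$. Denote by $\Gamma$ and $\Gamma^\perp$ the covariance matrices of $(\bar X_i)$ and $(\bar X_i-\Pi\bar X_i)$, so that $0\preceq\Gamma^\perp\preceq\Gamma\preceq\kappa\,\Id$.

Since $\Pi$ has rank at most $s$, we have $\sum_i\Exp(\Pi\bar X_i)^2\le\kappa s$. At least $d/2$ indices therefore satisfy $\Exp(\Pi\bar X_i)^2\le2\kappa s/d\le\tau$, and none of them lies in $C$. On these indices, pave the off-diagonal parts of $\Gamma$ and $\Gamma^\perp$ in turn with $\alpha=\tau/\kappa$, keeping the largest part each time. By \eqref{eq:scales}, this gives a set $\cD$ with
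\[
|\cD|\ge de^{-o(\Omega)},\qquad \Gamma_{\cD\cD}\preceq(1+\tau)\Id,\qquad \Gamma^\perp_{\cD\cD}\succeq(1-2\tau)\Id .
\]
On an enlarged probability space we can thus write $\bar X_\cD=\sqrt{1-2\tau}\,(g+h)$. Here $g$ is standard Gaussian and independent of $(h,X_C,Y)$, and $h$ is centered Gaussian with covariance at most $4\tau\,\Id$.

Condition on the $n$ samples of $(h,X_C,Y)$. Choose an orthonormal basis of the orthogonal complement of the columns of $\bX_C$, whose first vector is parallel to $\bY-\bX\hat w(C)$. Let $(x_i,y_i)\in\R\times\R^m$, with $m=n-k-1$, be the coordinates in this basis of the sample vector of $g_i+h_i$. The variables $x_i\sim\cN(\bar x_i,1)$ and $y_i\sim\cN(\bar y_i,\Id)$, $i\in\cD$, are all independent. We call this their \emph{true law}. Changing the signs of features if necessary, we assume that $\bar x_i\ge0$.

For a $j$-subset $J\subseteq\cD$, let $y_J$ and $\bar y_J$ be the $m\times j$ matrices with these columns. Regressing the residual on a single combination $w\in\R^J$ of the new features shows that
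\begin{equation}
\label{eq:ratio}
\frac{R_n(C\cup J)}{R_n(C)}\le\frac{\norm{y_Jw}^2}{\norm{y_Jw}^2+\inp{x_J}{w}^2}.
\end{equation}
Call $J$ \emph{regular} if $\norm{\bar y_J}_{\mathrm{op}}\le6\sqrt{\tau n}$. A standard Gaussian $n\times j$ matrix has norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$. By Markov's inequality, with high probability at least $9/10$ of the sets $J$ are regular. We assume this from now on.

\emph{Step 2: a planted law.} Draw $J$ uniformly, draw $a$ uniformly from $[1,1+\eta]^J$, and set $w=a/\norm a$. Draw $x_J$ from its true law conditioned on $x_i\ge b:=\sqrt{m(1-u)/j}$ for all $i\in J$. With $G$ an independent standard Gaussian matrix, set
\[
y_J=(\bar y_J+G)\bigl(\Id-(1-\sqrt u)\,ww^T\bigr).
\]
For a nonempty $I\subseteq J$ of size $l$, put
\[
v=1-(1-u)\norm{w_I}^2,\qquad v_l=1-(1-u)l/j.
\]
Each $jw_i^2$ is $1+O(\eta)$, so $\norm{w_I}^2=l/j+O(\eta\frac lj(1-\frac lj))$. As $v_l\ge1-l/j$, it follows that
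\begin{equation}
\label{eq:v}
\log v=\log v_l+O(\eta\theta_0l/j).
\end{equation}
Given $(J,w)$, the rows of $y_I-\bar y_I$ are independent and Gaussian, with covariance $\Id-(1-u)w_Iw_I^T$ and means parallel to $w_I$. The planted and true laws of $y_I$ therefore differ only in the vector $(y_I-\bar y_I)w_I/\norm{w_I}$. Under the true law it is standard Gaussian. Under the planted law it equals $\mu_I+\sqrt v\,\zeta_I$, where
\[
\mu_I=-(1-\sqrt u)\norm{w_I}\,\bar y_Jw,\qquad \zeta_I\sim\cN(0,\Id).
\]
Let $\Lambda_{I}^{J,w}$ be the density of the planted law of $(x_I,y_I)$, given $(J,w)$, with respect to the true law. Since $\Prob(x_i\ge b)\ge\exp(-(b+1)^2/2-1)$ under the true law,
\begin{equation}
\label{eq:lr}
\log\Lambda_I^{J,w}\le l\Bigl(\frac{(b+1)^2}2+1\Bigr)-\frac m2\log v-\frac{1-v}{2}\norm{\zeta_I}^2+\frac12\norm{\mu_I}^2+\sqrt v\,\inp{\mu_I}{\zeta_I}.
\end{equation}

Let $\cG$ be the event that $J$ is regular, that all singular values of $G$ lie in $[(1-\eta)\sqrt m,(1+\eta)\sqrt m]$, and that for every nonempty $I\subseteq J$,
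\[
\norm{\zeta_I}^2\ge(1-\eta)m,\qquad \inp{\mu_I}{\zeta_I}\le\norm{\mu_I}\sqrt{2|I|\log(20j)} .
\]
The last family of inequalities fails with probability at most $\sum_{l\ge1}j^l(20j)^{-l}=1/19$. The conditions on $G$ and on the norms $\norm{\zeta_I}$ hold with high probability, by Gaussian concentration and because $\eta^2m/j\to\infty$. Thus $\cG$ eventually has planted probability at least $1/2$.

On $\cG$, the singular values of $\bar y_J+G$ are $(1+O(\eta))\sqrt m$. Hence $\norm{y_Jw}^2\le(1+O(\eta))um$ and $\inp{x_J}w^2\ge(1-O(\eta))(1-u)m$. The right side of \eqref{eq:ratio} is then at most
\begin{equation}
\label{eq:success}
\frac{u}{1-O(\eta)(1-u)}=ue^{o(\theta_0)} .
\end{equation}

\emph{Step 3: the marginals of the planted law on $\cG$.} On $\cG$, we have $\norm{\mu_I}^2=O(\tau n\theta_0l/j)$, so the last two terms of \eqref{eq:lr} are at most $O(sl/j)$. Next, $jb\le\sqrt{n\theta_0s}=o(\Omega s)$. Finally, $lb^2/2=m(1-v_l)/2$ is cancelled by the term containing $\norm{\zeta_I}^2$, up to $O(\eta n\theta_0l/j)$. Together with \eqref{eq:v}, this gives, on $\cG$,
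\begin{equation}
\label{eq:lr2}
\Lambda_I^{J,w}\le v_l^{-m/2}\exp\bigl(\tfrac lj\,o(\Omega s)\bigr).
\end{equation}

We gain another factor by averaging over $w$. Say that $w$ is \emph{compatible} with $y_I$ if
\[
\tfrac12\le\frac{\norm{y_Iz}^2/m}{\norm z^2-(1-u)\inp{z}{w_I}^2}\le2\qquad\text{for all nonzero }z\in\R^I .
\]
This holds on $\cG$. Suppose that $w$ and $w'$ are compatible with the same $y_I$, and let $\omega,\omega'$ be the unit vectors along $w_I,w'_I$. Taking $z=\omega'$ in both conditions and using \eqref{eq:v}, we get
\[
\tfrac12\bigl(1-\inp{\omega}{\omega'}^2\bigr)\le\norm{y_I\omega'}^2/m\le3v_l .
\]
So, for fixed $y_I$, compatibility confines $a_I$ to within distance $5\sqrt{lv_l}$ of a fixed line. The cube $[1,1+\eta]^I$ has diameter $\eta\sqrt l$ and volume $\eta^l$. A ball of radius $5\sqrt{lv_l}$ in $\R^{l-1}$ has volume at most $e^{O(l)}v_l^{(l-1)/2}$. The compatible $w$ therefore have probability at most $(K_2/\eta)^lv_l^{(l-1)/2}$.

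Combine this with \eqref{eq:lr2}. Given $J$, the planted law restricted to $\cG$ has an $(x_I,y_I)$-marginal whose density is at most
\[
v_l^{-(m-l+1)/2}\exp\bigl(\tfrac lj\,o(\Omega s)\bigr).
\]
Now $m-l+1=2\nu+(j-l)$. By convexity $v_l\ge u^{l/j}$, and $v_l\ge1-l/j$ gives $v_l^{-(j-l)/2}\le e^{l/2}$. The density is therefore at most
\begin{equation}
\label{eq:marg}
u^{-\nu l/j}\exp\bigl(\tfrac lj\,o(\Omega s)\bigr)=(d/s)^l\exp\bigl(-\tfrac lj\,(\gamma\nu\theta_0-o(\Omega s))\bigr).
\end{equation}

\emph{Step 4: conclusion.} Let $z_i=(x_i,y_i)$. Let $L_J$ be $\binom{|\cD|}{j}^{-1}$ times the density of the $z_J$-marginal of the planted law given $J$, restricted to $\cG$. It is bounded by \eqref{eq:marg} with $I=J$, and $\sum_J\Exp L_J\ge1/2$. The fraction of sets $J$ containing $I$ is at most $(j/|\cD|)^l\le(s/d)^le^{l\,o(\Omega)}$. By \eqref{eq:marg}, \eqref{eq:scales} and $j\le s$, Lemma~\ref{lem:spread} eventually applies with $q=e^{-\gamma\Omega/4}$. Admissibility gives $q\log(2j)\to0$. Hence, with high probability under the true law, some $L_J$ is positive. For that $J$ there is a $w$ for which $\cG$ holds, and \eqref{eq:ratio} and \eqref{eq:success} finish the proof.
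\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

By the law of large numbers, $\hat\sigma^2/\sigma^2\to1$ in probability. In Steps 1 and 2 we condition on the noise vector and assume that $\hat\sigma^2/\sigma^2\to1$. Write $\rho(C)=\cE(C)/R(C)$, and note that $\rho(C)\le\min\{1,\log(R(C)/\sigma^2)\}$. Let $k_0$ minimize $\Phi$, and let $C_0$ be a set of size $k_0$ with $R(C_0)=r_{k_0}$. Since $\log r_{k_0}\le\Phi_*\le\Phi(s)$, we have $\rho(C_0)\le\theta$.

\emph{Step 1: the sets in $\cC$.} For fixed $C$, the residual of $w_*(C)$ is the noise vector plus $\sqrt{\cE(C)}$ times a standard Gaussian vector. Let $t=\log|\cC|+s\sqrt\Omega=o(n\theta_0)$. By Gaussian and chi-squared tail bounds, with high probability every $C\in\cC\cup\{C_0\}$ satisfies
\[
R_n(w_*(C))=\hat\sigma^2+\cE(C)+O\bigl((\sigma\sqrt{\cE(C)}+\cE(C))\sqrt{t/n}\bigr).
\]
The error is $o(\sigma^2\theta_0+\cE(C))$, so
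\begin{equation}
\label{eq:cores}
R_n(w_*(C))=\frac{\hat\sigma^2}{\sigma^2}\,R(C)\exp\bigl(o(\theta_0+\rho(C))\bigr).
\end{equation}
Applying Lemma~\ref{lem:fit} to $C_0$, we obtain with high probability
\begin{equation}
\label{eq:upper}
R_n(\hat S)\le\frac{\hat\sigma^2}{\sigma^2}\exp\bigl(\Phi_*-\lambda s+o(\theta)\bigr).
\end{equation}

\emph{Step 2: three union bounds.} For $S\in\cT$, put $u_S=e^{-\lambda(s-|C(S)|)}$. Since $\binom dj\le e^s(d/s)^j$,
\begin{equation}
\label{eq:kraft}
\sum_{S\in\cT}u_S^\nu=\sum_{S\in\cT}(s/d)^{s-|C(S)|}\le e^s|\cC|=e^{o(\Omega s)} .
\end{equation}
Let $\Delta_S=\bX(w_*(S)-w_*(C(S)))$. Then $\norm{\Delta_S}^2=(R(C(S))-R(S))N_S$, where $N_S\sim\chi_n^2$ is a function of $\bX_S^T\bX_S$. If the two risks are equal, set $N_S=0$. Fix $\gamma\in(0,1)$, and choose $c_\gamma>0$ so that eventually $\Prob(|Q_S/n-1|>\gamma)\le e^{-c_\gamma n}$. We claim that with high probability, for all $S\in\cT$:
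\begin{enumerate}
\item[(a)] $U_S\ge u_Se^{-\gamma\theta_0}$;
\item[(b)] if $|Q_S/n-1|>\gamma$, then $U_S\ge u_Se^{c_\gamma}$;
\item[(c)] if $N_S>K_3n$, then $R_n(S)\ge4u_SR(S)$.
\end{enumerate}
At the thresholds in (a) and (b) we have $(1-u)_+\le2\theta_0$, so \eqref{eq:beta} reads $\Prob(U_S\le u)\le u^\nu e^{o(\Omega s)}$. By \eqref{eq:kraft}, (a) fails with probability at most $e^{-\gamma\nu\theta_0+o(\Omega s)}$. By the independence in Lemma~\ref{lem:fixed}, (b) fails with probability at most $e^{-c_\gamma n/2+o(n)}$.

For (c), we first show that
\begin{equation}
\label{eq:smallball}
\Prob\bigl(\norm{\be_S}^2\le xnR(S)\bigr)\le(K_4x)^{n/2}\qquad\text{for all }x>0.
\end{equation}
We may assume $x\le1/16$. The ball in question has volume at most $(2\pi exR(S))^{n/2}$, and $\be_S$ is Gaussian with covariance $\cE(S)\Id$, centered at the noise vector. If $\cE(S)\ge R(S)/2$, its density is at most $(\pi R(S))^{-n/2}$. Otherwise $\hat\sigma^2\ge R(S)/4$, and the ball lies at distance at least $\sqrt{nR(S)}/4$ from the mean. It then has probability zero if $\cE(S)=0$. If $\cE(S)>0$, we bound the density using
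\begin{equation}
\label{eq:density}
\sup_{v>0}\ (2\pi v)^{-n/2}e^{-r^2/(2v)}=(2\pi er^2/n)^{-n/2}.
\end{equation}
This proves \eqref{eq:smallball}. Since $\nu\le(n-1)/2$, it follows that $\Exp(nR(S)/\norm{\be_S}^2)^\nu\le e^{O(n)}$. Lemma~\ref{lem:fixed} then gives $\Prob(R_n(S)<4u_SR(S))\le u_S^\nu e^{O(n)}$. This event is independent of $N_S$. For large $K_3$, the chi-squared tail bound and \eqref{eq:kraft} prove (c).

\emph{Step 3: the selected support.} Take $S=\hat S$, $C=C(S)$, $\hat k=|C|$ and $\rho=\rho(C)$. We have $u_SR(S)\ge u_SR(C)/2\ge e^{\Phi_*-\lambda s}/2$. Thus (c) and \eqref{eq:upper} force $N_S\le K_3n$, and so $\norm{\Delta_S}^2\le K_3\eta\rho\,nR(C)$.

The vector $\be_S+\Delta_S$ is the residual of $w_*(C)$. By \eqref{eq:cores}, this already gives $\norm{\be_S}^2=(1+o(1))nR(C)$. Moreover, $\Delta_S$ lies in the column space of $\bX_S$, so
\[
|\inp{\be_S}{\Delta_S}|\le\sqrt{1-U_S}\,\norm{\be_S}\,\norm{\Delta_S},
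\]
and $1-U_S\le2\theta_0$ by (a). Expanding $\norm{\be_S+\Delta_S}^2$ and using \eqref{eq:cores} again,
\begin{equation}
\label{eq:res}
\frac{\norm{\be_S}^2}{n}=\frac{\hat\sigma^2}{\sigma^2}\,R(C)\exp\bigl(o(\theta_0+\rho)\bigr).
\end{equation}
Insert this into $R_n(S)=U_S\norm{\be_S}^2/n$ and compare with \eqref{eq:upper}. The result is
\begin{equation}
\label{eq:three}
\bigl[\Phi(\hat k)-\Phi_*\bigr]+\log\frac{R(C)}{r_{\hat k}}+\log\frac{U_S}{u_S}\le o(\theta+\rho).
\end{equation}
The first two terms are nonnegative, and the third is at least $-o(\theta)$ by (a). In particular, $\log R(C)\le\Phi(s)+o(\theta+\rho)$. Hence $\rho\le\theta+o(\theta+\rho)$, so $\rho\le2\theta$. Each of the three terms in \eqref{eq:three} is therefore $o(\theta)$.

This proves the claim about $\Phi(\hat k)$. Since $0\le R(C)-R(S)\le\eta\rho R(C)$, it also gives $R(S)=r_{\hat k}e^{o(\theta)}$. The formula for the training error follows from \eqref{eq:res} and $U_S=u_Se^{o(\theta)}$. The latter identity and (b) imply $Q_S=(1+o(1))n$. Finally, by Lemma~\ref{lem:fixed} and $1-u_S\le\theta$,
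\[
R(\hat w)=R(S)+(1-U_S)(1+o(1))R(C)=r_{\hat k}\bigl(2-u_S+o(\theta)\bigr).
\]
This is the formula for the risk. \qed

\section{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor:opt}}
\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We show that a posterior sample shares few features with the target. The method of comparing the planted model with a null model follows \cite{AC08,RXZ19}. Here $\theta=\theta_0$, and the sample size is $2\nu$.

Regard $\beta$ as a list of $s$ coefficients, some possibly zero, placed at uniformly random distinct positions. Let $k_0$ minimize $\Phi$. Reveal the positions of the $k_0$ coefficients of largest magnitude, and subtract their contribution from the labels. This leaves $\by=\bX b+\sigma\boldsymbol\xi$, where $b$ places the other coefficients on a random set $T$ of size $s-k_0$. It suffices to bound $\norm{\tilde b-b}^2$ from below for any estimator $\tilde b$. Let $(b',T')$ be a sample from the posterior. We claim that
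\begin{equation}
\label{eq:overlap}
\Prob(|T\cap T'|>k_+-k_0)\to0 .
\end{equation}

For $A\subseteq T$, let $\hat R_A$ be the least squares training error of $\by$ on $\bX_A$, and let $R_A=\sigma^2+\norm{b_{T\setminus A}}^2$. Then $r_{k_0+|A|}\le R_A\le R_\varnothing=r_{k_0}$. The argument for \eqref{eq:cores} applies to these at most $2^s$ sets. Refitting the coefficients lowers the training error by $R_A\chi^2_{|A|}/(2\nu)$, which with high probability is $o(\theta)R_A$ for all $A$. So, with high probability,
\begin{equation}
\label{eq:sub}
\hat R_\varnothing/\hat R_A=e^{o(\theta)}\,r_{k_0}/R_A\qquad\text{for all }A\subseteq T.
\end{equation}

Let $p_{b'}$ be the density of $\cN(\bX b',\sigma^2\Id)$, let $\bar p$ be its average over the prior, and let $p_0$ be the density of $\cN(0,r_{k_0}\Id)$. Given $\bX$, the vector $\by$ has density $\bar p$. Hence $\Prob(\bar p(\by)\le e^{-t}p_0(\by))\le e^{-t}$ for all $t$. Also $\hat R_\varnothing/r_{k_0}=1+O(\nu^{-1/2})$ in probability, so $\log p_0(\by)+\nu\log(2\pi e\hat R_\varnothing)$ is bounded in probability. With high probability, therefore,
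\[
\bar p(\by)\ge(2\pi e\hat R_\varnothing)^{-\nu}e^{-o(\Omega s)}.
\]
Let $Z_A$ be the prior average of $p_{b'}(\by)\mathbf 1\{T'\cap T=A\}$. Condition on $(b,T,\bX_T,\by)$ and average over the other columns of $\bX$. This turns $p_{b'}(\by)$ into an isotropic Gaussian density with mean $\bX_Ab'_A$, which is at most $(2\pi e\hat R_A)^{-\nu}$ by \eqref{eq:density}. The prior probability that $T'\supseteq A$ is at most $(s/d)^{|A|}$. By Markov's inequality, a union bound and \eqref{eq:sub}, with high probability every $A\subseteq T$ satisfies
\[
\frac{Z_A}{\bar p(\by)}\le\Bigl(\frac sd\Bigr)^{|A|}\Bigl(\frac{\hat R_\varnothing}{\hat R_A}\Bigr)^{\nu}e^{o(\Omega s)}
\le\exp\bigl(-\nu[\Phi(k_0+|A|)-\Phi_*]+o(\Omega s)\bigr).
\]
The left side is the posterior probability that $T'\cap T=A$. If $k_0+|A|>k_+$, the right side is at most $e^{-\eps\nu\theta+o(\Omega s)}$. Summing over $A$ proves \eqref{eq:overlap}.

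Put $V=r_{k_+}-\sigma^2$, which we may assume is positive. If $|T\cap T'|\le k_+-k_0$, then
\[
\norm{b-b'}^2\ge\norm{b_{T\setminus T'}}^2+\norm{b'_{T'\setminus T}}^2\ge2V.
\]
Let $B$ be the ball with center $\tilde b$ and squared radius $(1-\eps)V$, and let $p$ be its posterior probability. Condition on the data, on any randomness used by the estimator, and on $b,b'\in B$. Then $b$ and $b'$ are i.i.d., and $\norm{b-b'}^2$ has mean at most $2(1-\eps)V$. It is thus smaller than $2V$ with conditional probability at least $\eps$. By \eqref{eq:overlap}, $\eps\Exp p^2\to0$, and so $\Prob(b\in B)=\Exp p\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:opt}]
We may give the competitor exactly $n'=\lfloor(1-\eps)n\rfloor$ samples. Apply Theorem~\ref{thm:lower} with $n'+s$ in place of $n$, and with a tolerance tending slowly to zero. Its slope $\lambda'=2\log(d/s)/n'$ eventually lies in $[(1+\eps/2)\lambda,3\lambda]$. We obtain an $o(\theta)$-minimizer $k'$ of $\log r_k+\lambda'k$ such that $R(\tilde w)\ge r_{k'}e^{-o(\theta)}$ with high probability. Here we used $1-\sigma^2/r_{k'}=O(\theta)$.

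By Theorem~\ref{thm:main}, it remains to show that $x=\log(r_{\hat k}/r_{k'})\le o(\theta)$. This is clear if $k'\le\hat k$. Otherwise, the two near-optimality properties give
\[
x\le\lambda(k'-\hat k)+o(\theta),\qquad \lambda'(k'-\hat k)\le x+o(\theta).
\]
Hence $(1+\eps/2)x\le x+o(\theta)$, as required.
\end{proof}

\section{Proofs for Section \ref{sec:case}}
\label{app:case}

In this appendix $r_s=\sigma^2$, so $\theta=\min\{1,\lambda s\}$. We use Theorem~\ref{thm:main} with $\eps\to0$.

\begin{proof}[Proof of Corollary \ref{cor:over}]
Comparing $\Phi(\hat k)$ with $\Phi(k)$ gives $\log(r_{\hat k}/\sigma^2)+\lambda\hat k\le\lambda k+o(1)=o(1)$. Both terms on the left are nonnegative, so both tend to zero. Substitute into Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:worst}]
Comparing $\Phi(\hat k)$ with $\Phi(s)$ gives $r_{\hat k}\le\sigma^2e^{\lambda(s-\hat k)+o(\theta)}$. Hence $R(\hat w)\le\sigma^2(2e^{\lambda s}-1)e^{o(\theta)}$. The upper bound follows because $\theta e^{\lambda s}=O(e^{\lambda s}-1)$.

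For equality, fix $\gamma\in(0,1)$ and take $s$ equal coefficients with $r_0=\sigma^2e^{\lambda s-\gamma\theta}$. Then $r_k$ is affine in $k$, so $\Phi$ is concave and $\Phi(k)-\Phi(0)\ge\gamma\theta k/s$. Thus $\hat k=o(s)$. This gives $r_{\hat k}=r_0e^{o(\theta)}$, and then $\lambda\hat k=o(\theta)$. Therefore $R(\hat w)=\sigma^2(2e^{\lambda s}-1)e^{-\gamma\theta+o(\theta)}$. Let $\gamma\to0$ slowly.
\end{proof}

\begin{proof}[Proof of the claims in Example \ref{ex:aon}]
Let $L=\log(r_0/\sigma^2)$, so that $\lambda k=Ln_*/(n-s)$. The function $i\mapsto\log r_i$ is concave on $[0,k]$ and constant on $[k,s]$.

If $n\ge(1+\gamma)n_*$, then eventually $\lambda k\le(1-\gamma')L$ for some fixed $\gamma'>0$. For $i\le k$, concavity gives $\lambda(k-i)\le(1-\gamma')\log(r_i/\sigma^2)$. Thus $\Phi(i)-\Phi(k)\ge\gamma'\log(r_i/\sigma^2)$ for all $i\le s$, and so $r_{\hat k}/\sigma^2\to1$.

If $n\le(1-\gamma)n_*$, then $\lambda k\ge(1+\gamma)L$, and concavity gives $\lambda i\ge(1+\gamma)\log(r_0/r_i)$ for all $i\le s$. Thus $\Phi(i)-\Phi(0)\ge\gamma\log(r_0/r_i)$, and so $r_{\hat k}/r_0\to1$.
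\end{proof}

\end{document}
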